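# LINEAR CONVERGENCE OF ITERATED PROJECTIONS FOR OPTICAL PHASE RETRIEVAL IN $L^2$ WITH ROUGH PHASE PLATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, with suitably designed phase plates, iterated projections solve the continuous phase retrieval problem at a linear rate in the norm of $L^2(\mathbb R^2)$. The data are eleven far-field images for cyclic projections, or six if one projection is replaced by a reflection. The wavefront is assumed to have compact support and Fourier decay of order $s>1$, and to be of class $H^s$ and nonzero near the origin. Smooth fields on hard-edged circular and annular pupils qualify. The rate, the radius of a ball of convergence, and the amplification of small noise are absolute constants. Convergence also holds from any prescribed compact set of generic, compactly supported starting points, however distant. The plates and the support window depend, in an unquantified way, on this set and on a priori bounds for the wavefront. Conversely, local linear convergence is impossible at nonsmooth wavefronts supported inside the window if all plates are smooth, and at generic $H^1$ wavefronts for any finite set of plates.

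**Key words.** phase retrieval, projection algorithms, linear convergence, speckle, Lipschitz stability

**AMS subject classifications.** 78A45, 49J53, 65J22, 42B10

## 1. Introduction.

An optical detector records the amplitude of a field and loses its phase. In wavefront sensing one tries to recover the phase from a few images, each taken after a known modification of the field. The standard methods descend from that of Gerchberg and Saxton [12] and impose the measured amplitudes one after another. They often work, and they sometimes stagnate [10]. The physical background is reviewed in [18].

Let $\mathcal H=L^2(\mathbb R^2;\mathbb C)$, and let $\mathcal Fz=\hat z$ be the unitary Fourier transform. A *phase plate* is a measurable function $\mu_m$ with $|\mu_m|=1$. The unknown wavefront $u$, normalized so that $\|u\|=1$, produces the data

$$\psi_m=|\mathcal F_mu|,\qquad \mathcal F_mz:=\mathcal F(\mu_mz),\qquad m=1,\dots,M. \tag{1}$$

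We seek a point common to the sets $\mathbb Q_m=\{z\in\mathcal H: |\mathcal F_mz|=\psi_m\text{ a.e.}\}$. A constant phase cannot be recovered, so the error is measured by

$$d(z)=\min_{|\lambda|=1}\|z-\lambda u\|.$$

Burke and Luke [5] studied projection algorithms in this function space. They described the subdifferential of the squared distance to $\mathbb Q_m$ by weak limits of projections, and so interpreted the algorithms as subgradient methods. They also stressed that the sets $\mathbb Q_m$ are neither convex nor weakly closed, and that no convergence theory accounted for the performance of the algorithms. We take up the question that this leaves: can finitely many images make iterated projections converge, in $\mathcal H$, to the true wavefront?

Much has since been proved in finite dimensions. There are general local results [17] and convergence results for the discrete Gerchberg–Saxton method [21]. Random plates were observed to reduce stagnation in [9], and local linear convergence for them was proved in [8]. Recovery by alternating projections from a spectral or random start is known for Gaussian measurement matrices [20, 24, 25]. For masked Fourier data with $n$ unknowns, recent guarantees use on the order of $\log n$ random masks together with lifting or overparameterization [7, 15]. These results do not pass to the continuum with a fixed number of images.

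In infinite dimensions even stability is problematic. Phase retrieval by a frame or a continuous frame is never uniformly stable [1, 6], and local Lipschitz stability fails on a dense set [2]. It does hold at certain signals for the short-time Fourier transform [4]. Closest to our stability estimate is the work of Freeman and Taylor [11], who construct abstract frames that are Lipschitz stable on sets of rapidly decaying sequences. These papers do not treat projection algorithms.

Our main result, Theorem 3.1, answers the question affirmatively for a specific optical system and for wavefronts with the regularity described in the abstract. To our knowledge it is the first theorem giving linear convergence in norm of iterated projections to the true wavefront for the undiscretized model (1). The iterates are not smoothed or confined to a finite-dimensional space. Apart from the data, the algorithm uses only a loose support constraint.

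The system has two kinds of plates. A fine random diffuser corrects the low frequencies of the error. As its grain shrinks, the projections converge weakly, and the algorithm reduces to a synchronization process for the Fourier phases. Four weak chirped plates correct all remaining frequencies. They scatter a little light into reference waves that dominate the tail of $\hat u$.

Several ingredients have a history. The Gaussian nature of speckle is classical [14], and the Gaussian mean of the projection underlies [20, 24]. References in quadrature are used in pairwise probing [13] and, for stability, in [11, Theorem 3.2]. Fourier asymptotics of chirps go back at least to [23]. Lemma 3.8 is a discrete-time counterpart of a theorem on the Kuramoto model [3].

Section 2 describes the projections, the wavefronts, and the plates. Section 3 states and proves the main theorem. In section 4 we show that two images already give approximate recovery without any regularity, and that neither the roughness of the plates nor the condition $s>1$ can be dropped.

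## 2. Projections and phase plates.

**2.1. Projections.** Write $\operatorname{sgn}w=w/|w|$, with any unimodular value allowed at $w=0$. The nearest points to $z$ in $\mathbb Q_m$ are

$$\Pi_mz=\mathcal F_m^*\big(\psi_m\operatorname{sgn}\mathcal F_mz\big),$$

where the signs are chosen measurably [5, section 2.3]. All our statements hold for every such choice.

Data with *noise level* $\sigma$ are functions $\tilde\psi_m\ge0$ with $\|\tilde\psi_m-\psi_m\|\le\sigma$. The corresponding projections $\tilde\Pi_m$ satisfy $\|\tilde\Pi_mz-\Pi_mz\|\le\sigma$ when the same signs are used.

Let $P$ be multiplication by the indicator of the *window* $W=\{|x|\le L\}$, which always contains the support of $u$. Let $E_R$ be the orthogonal projection onto the frequencies $|\xi|\le R$. The letter $C$ denotes an absolute constant, which may change from line to line.

For $a,w\in\mathbb C$ put

$$\pi(a;w)=|a|\operatorname{sgn}(a+w)-a,\qquad \pi_0(a;w)=\tfrac12\big(w-(\operatorname{sgn}a)^2\bar w\big).$$

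Then $\mathcal F_m(\Pi_m(u+h)-u)=\pi(\mathcal F_mu;\mathcal F_mh)$. For $a\neq0$, the map $\pi_0(a;\cdot)$ is the orthogonal projection onto the real line $ia\mathbb R$, and

$$|\pi(a;w)-w|\le|w|,\qquad |\pi(a;w)|\le2\min\{|a|,|w|\}, \tag{2}$$

$$|\pi(a;w)-\pi_0(a;w)|\le C|w|\min\{1,|w|/|a|\}. \tag{3}$$

The bounds (2) follow from the triangle inequality. The bound (3) is Taylor's formula when $|w|\le|a|/2$, and follows from (2) otherwise.

**Lemma 2.1** (compactness and continuity).

(i) *The operators $E_RP$ and $PE_R$ are compact. If $\mathbb K\subset\mathcal H$ is precompact, then so is $\{P\mathcal F_m^*y: |y|\le|w|\text{ a.e. for some }w\in\mathbb K\}$.*

(ii) *If $z\ne0$ has compact support, then $\mathcal F_mz\ne0$ a.e.*

(iii) *If $\psi^j\to\psi$ in $\mathcal H$, $w^j\to w$ in $L^2_{\rm loc}$, and $w\neq0$ a.e., then $\psi^j\operatorname{sgn}w^j\to\psi\operatorname{sgn}w$ in $\mathcal H$.*

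*Proof.* The operator $P\mathcal F^*\mathbf 1_{\{|\xi|\le R\}}$ is Hilbert–Schmidt, $P$ commutes with $\bar\mu_m$, and the functions $y$ in (i) have uniformly small tails. This gives (i). Part (ii) holds because $\mathcal F_mz$ is real analytic. Part (iii) follows by dominated convergence along subsequences that converge a.e. ∎

**2.2. Wavefronts and starting points.** For $s>1$ and $\Lambda\ge1$, let $\mathbb U=\mathbb U(s,\Lambda)$ be the set of unit vectors $u\in\mathcal H$ with the following two properties:

- $u$ is supported in $\{|x|\le\Lambda\}$, and $|\hat u(\xi)|\le\Lambda(1+|\xi|)^{-s}$;
- on the unit disc, $u$ agrees with some $f\in H^s(\mathbb R^2)$ satisfying $\|f\|_{H^s}\le\Lambda$ and $|f(0)|\ge1/\Lambda$.

This set is invariant under constant changes of phase. It is precompact by Lemma 2.1(i) and closed by weak compactness in $H^s$, hence compact.

Every compactly supported unit vector $u\in H^s$ with $u(0)\ne0$ lies in some $\mathbb U(s,\Lambda)$. So does a smooth field cut off sharply by a circular or annular pupil, with $s=3/2$ [22, Chapter VIII], once the origin is placed at an illuminated interior point and the unit of length is chosen suitably. The aberration need not be small.

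For a compactly supported unit vector $u$ and a compactly supported $z\neq0$, put

$$d\nu=|\hat u|^2d\xi,\qquad \omega=\operatorname{sgn}(\hat z/\hat u).$$

We call $(u,z)$ *admissible* if $\int\omega\,d\nu\ne0$ and $\omega^2$ is not a.e. constant. No proximity of $z$ to $u$ is involved.

**Lemma 2.2** (admissibility is generic). *If $(u,z)$ is admissible, then the law of $\omega$ under $\nu$ has no atoms. If $z\notin\mathbb Cu$ has compact support, then the numbers $\gamma\in\mathbb C$ for which $(u,z-\gamma u)$ is not admissible lie on one real line. For every disc $D\supset\operatorname{supp}u$, the admissible starting points form an open dense subset of $L^2(D)$.*

*Proof.* If $\omega=\lambda$ on a set of positive measure, the analytic function $\operatorname{Im}(\bar\lambda\hat z\bar{\hat u})$ vanishes identically. Then $\omega^2$ is constant.

For the second assertion put $w=\hat z/\hat u$, which is not constant. Suppose that $w$ takes its values on a real line. For $\gamma$ off that line, $\operatorname{sgn}(w-\gamma)$ is nonconstant and lies in an open half circle, so the pair is admissible.

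If there is no such line, $\operatorname{sgn}(w-\gamma)^2$ is never constant. For $\gamma\ne\gamma'$ the function

$$\operatorname{Re}\big[(\operatorname{sgn}(w-\gamma)-\operatorname{sgn}(w-\gamma'))\,\overline{(\gamma'-\gamma)}\big]$$

is nonnegative, and it is positive where $w$ is off the line through $\gamma$ and $\gamma'$. Hence $\int\operatorname{sgn}(w-\gamma)\,d\nu$ vanishes for at most one $\gamma$.

Density follows. Openness holds because admissibility means $\int\omega\,d\nu\neq0$ and $|\int\omega^2d\nu|<1$, and both integrals are continuous on $L^2(D)\setminus\{0\}$. ∎

**2.3. Application to wavefront reconstruction: The plates and the algorithm.** Given $s>1$, fix $\beta>0$ such that

$$p:=1+\frac{2}{1+\beta}<\min\{s,2\}.$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $[0,1)$. Let $Y$ be a smooth function from the unit circle to $[0,1]$, with $Y(y)=1$ for $y_1\ge1/2$ and $Y(y)=0$ for $y_1\le0$. Define the continuous chirp

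$$\Gamma(x)=\chi(|x|)\,Y(x/|x|)\,|x|\,e^{-i|x|^{-\beta}}.$$

Put $\theta_1=0$, $\theta_2=\operatorname{Re}\Gamma$, and $\theta_3=\operatorname{Im}\Gamma$. Obtain $\theta_4,\theta_5$ from $\theta_2,\theta_3$ by exchanging the two coordinates. The first five plates are

$$\mu_m=e^{i\epsilon\theta_m},\qquad m=1,\dots,5 .$$

Thus $\psi_1=|\hat u|$ is the plain image, and $\|\mathcal F_m-\mathcal F\|\le\epsilon$ for $m\le5$.

Next let $\zeta_j$, $j\in\mathbb Z^2$, be independent and uniformly distributed on the unit circle. The *screen* $\zeta$ equals $\zeta_j$ on $j+[0,1)^2$. The remaining plates are the diffusers

$$\mu_{5+l}(x)=\zeta(N_lx),\qquad l=1,\dots,k,\qquad M=5+k,$$

where the $N_l$ are positive integers. A statement holds *for sufficiently fine diffusers* if it holds whenever $N_1$ is sufficiently large, $N_2$ is sufficiently large given $N_1$, and so on.

The algorithm is $z_{n+1}=Tz_n$, where

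$$T=S_M\cdots S_6\,P\,V,\qquad V=\tilde\Pi_5\cdots\tilde\Pi_1,\qquad S_m=P\big((1-\alpha)I+\alpha\tilde\Pi_m\big). \tag{4}$$

We consider two schemes:

$$(\alpha,k)=(1,6)\qquad\text{or}\qquad(\alpha,k)=(2,1). \tag{5}$$

The first is a cycle of unrelaxed projections and uses eleven images. The second uses six images, one diffuser, and one reflection. Both belong to the family of relaxed projection methods in [5, (13)], with $L^2(W)$ as an additional constraint set.

## 3. Convergence analysis.

**3.1. The main result.**

**Theorem 3.1** (linear convergence to the true wavefront). *There are absolute constants $\rho,C>0$ such that the following holds for almost every screen $\zeta$ and for either scheme in (5). Let $s>1$ and $\Lambda\ge1$, and let $\mathbb S\subset\mathbb U(s,\Lambda)\times\mathcal H$ be a compact set of admissible pairs. Take $L$ sufficiently large and $\epsilon>0$ sufficiently small, and then take sufficiently fine diffusers.*

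(i) *For every $u\in\mathbb U$, every $z_0\in\mathcal H$ with $d(z_0)\le\rho$, and all data with noise level $\sigma\le\rho$,*

$$d(z_n)\le C\,(3/4)^n\,d(z_0)+C\sigma .$$

(ii) *There are $K<\infty$ and $\sigma_0>0$, depending on the choices above, such that for every $(u,z_0)\in\mathbb S$ and all data with noise level $\sigma\le\sigma_0$,*

$$d(z_n)\le K\,(3/4)^n+C\sigma .$$

(iii) *For every $u\in\mathbb U$ and every $z\in L^2(W)$,*

$$d(z)\le C\max_m\big\|\,|\mathcal F_mz|-\psi_m\big\| .$$

*If $\sigma=0$ in* (i) *or* (ii)*, then $z_n$ converges in norm, at the same rate, to $\lambda u$ for some $|\lambda|=1$.*

One set of plates serves the whole class $\mathbb U$. No regularity is required of $z_0$ or $z$. Part (iii) says that the squared set distance error $\sum_m\operatorname{dist}^2(z;\mathbb Q_m)$ of [5] grows quadratically away from the solution on all of $L^2(W)$. The proof is completed in section 3.6.

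**3.2. Fine diffusers.** Put $D_Nz=\mathcal F(\zeta(N\cdot)z)$. Let $Z$ be the complex isonormal process on $\mathcal H$. Thus $Z$ is linear, the variables $Z(y)$ are jointly circular Gaussian, and $\mathbb E\,Z(y)\overline{Z(w)}=\langle y,w\rangle$. Both $D_N$ and $Z$ act on $\mathcal H^n$ componentwise.

**Proposition 3.2** (Gaussian statistics of speckle). *Almost every screen has the following property. Let $y^N\to y$ in $\mathcal H^n$ along a sequence $N\to\infty$. Let $\Phi:\mathbb C^n\to\mathbb C$ be Borel, positively homogeneous of degree two, bounded on the unit sphere, and almost surely continuous at $Z(y)$. Then*

$$\int\Phi(D_Ny^N)\,d\xi\to\mathbb E\,\Phi(Z(y)). \tag{6}$$

*Proof.* First let $\Phi$ be real and Lipschitz on the sphere, so that

$$|\Phi(w)-\Phi(w')|\le K_\Phi(|w|+|w'|)\,|w-w'|. \tag{7}$$

Both sides of (6) are then Lipschitz on bounded subsets of $\mathcal H^n$, uniformly in $N$ and $\zeta$.

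Take $y$ continuous with compact support, and let $y^N$ equal $y(j/N)$ on the cell $(j+[0,1)^2)/N$. Then

$$D_Ny^N(\xi)=e_N(\xi)\,\frac1N\sum_j\zeta_je^{-ij\cdot\xi/N}y(j/N),$$

where $e_N$ is the Fourier transform of the normalized indicator of one cell, so $\|e_N\|=1$. Let $X_N$ be the integral in (6). By homogeneity and the rotation invariance of each $\zeta_j$,

$$\mathbb EX_N=\mathbb E\,\Phi\Big(\frac1N\sum_j\zeta_jy(j/N)\Big).$$

The sums have bounded fourth moments, so the central limit theorem gives $\mathbb EX_N\to\mathbb E\Phi(Z(y))$.

By (7) and Plancherel's theorem, $X_N$ is a Lipschitz function of finitely many $\zeta_j$, with constant $O(1/N)$ for the Euclidean norm. Each $\zeta_j$ is a Lipschitz image of a standard normal variable. A $K$-Lipschitz function of independent standard normal variables deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2K^2)}$ [16]. The Borel–Cantelli lemma therefore gives $X_N-\mathbb EX_N\to0$ almost surely.

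Apply this to countable dense families of $y$ and $\Phi$, for every $n$. By approximation, outside a single null set (6) holds for all convergent sequences and all continuous $\Phi$. In other words, the images of the measures $|D_Ny^N|^2d\xi$ under $D_Ny^N/|D_Ny^N|$ converge weakly on the sphere to their Gaussian counterpart. Weak convergence extends to bounded Borel functions that are continuous a.e. for the limit measure. ∎

We fix such a screen from now on. For $\|u\|=1$ and $y\ne0$, put $c=|\langle y,u\rangle|/\|y\|$. The classical formula for the correlation of Gaussian envelopes [19] reads

$$\mathbb E|Z(u)||Z(y)|=\|y\|\varphi(c),\qquad \varphi(c)=\frac\pi4\,{}_2F_1(-\tfrac12,-\tfrac12;1;c^2)=\frac\pi4\sum_{j\ge0}\binom{1/2}{j}^2c^{2j}. \tag{8}$$

The function $\varphi$ is convex and $C^1$ on $[0,1]$. Gauss's summation formula gives $\varphi(1)=1$ and $\varphi'(1)=1/2$. Put $A=\varphi-c\varphi'$ and $B=\varphi'$. Since $A'=-c\varphi''$, we have $A(1)=1/2$ and

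$$\tfrac12<A(c)\le\tfrac\pi4\ \ (c<1),\qquad B(c)\ge\tfrac{\pi}{8}c,\qquad 1-\varphi(c)\ge\tfrac15(1-c). \tag{9}$$

Differentiating (8) with respect to $y$ in the directions $w$ and $iw$ gives

$$\mathbb E\big[|Z(u)|\operatorname{sgn}Z(y)\,\overline{Z(w)}\big]=\langle G(y),w\rangle,\qquad G(y):=A(c)\frac y{\|y\|}+B(c)\operatorname{sgn}\langle y,u\rangle\,u. \tag{10}$$

Write $\Pi^Ny=D_N^*(|D_Nu|\operatorname{sgn}D_Ny)$ for the projection associated with $D_N$.

**Corollary 3.3** (weak limits of projections). *Fix $W$, $R$, and a compact set $\mathbb K$ of pairs $(u,y)\in L^2(W)^2$ with $\|u\|=1$. As $N\to\infty$, the following limits are uniform on $\mathbb K$:*

(i) *$\langle|D_Ny|,|D_Nu|\rangle\to\|y\|\varphi(c)$, the limit being $0$ if $y=0$;*

(ii) *$\|E_RP(\Pi^Ny-G(y))\|\to0$, provided that $y\ne0$ on $\mathbb K$.*

*Proof.* The limits are continuous in $(u,y)$, so it suffices to consider convergent sequences in $\mathbb K$. Part (i) follows from (6) and (8). By (6) and (10), the projections converge weakly to $G(y)$. Part (ii) follows because $E_RP$ is compact. ∎

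Near the solution we need an error bound proportional to the size of the perturbation.

**Corollary 3.4** (a diffuser halves small errors). *Fix $W$, $R$, $0<\eta\le1$, and a precompact subset $\mathbb K$ of the unit ball of $\mathcal H$. For all sufficiently large $N$,*

$$\Big\|E_RP\Big(\Pi^N(u+h)-u-\tfrac12h+\tfrac12\overline{\langle h,u\rangle}\,u\Big)\Big\|\le C\sqrt\eta\,t$$

*whenever $u\in\mathbb U$ and $h=t(g+e)$ with $0\le t\le\eta$, $g\in\mathbb K$, and $\|e\|\le\eta$.*

*Proof.* Put $a=D_Nu$. The function $w\mapsto|w|\min\{1,|w|/|a|\}$ is $2$-Lipschitz. Hence (3) gives

$$|\pi(a;D_Nh)-\pi_0(a;D_Nh)|\le Ct\Big(|D_Ne|+|D_Ng|\min\{1,\eta|D_Ng|/|a|\}\Big).$$

By (6), the squared norm of the last term in parentheses converges, uniformly in $u$ and $g$. Its limit is at most

$$\eta\,\mathbb E\frac{|Z(g)|^3}{|Z(u)|}\le\eta\,\big(\mathbb E|Z(g)|^9\big)^{1/3}\big(\mathbb E|Z(u)|^{-3/2}\big)^{2/3}\le C\eta .$$

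We may therefore replace $\pi$ by $\pi_0$. The resulting expression is real linear in $h$, and $te$ contributes at most $2\eta t$ to it.

It remains to treat $g$. Splitting $g$ and $w$ into components parallel and orthogonal to $u$ gives

$$\mathbb E\big[(\operatorname{sgn}Z(u))^2\,\overline{Z(g)}\,\overline{Z(w)}\big]=\overline{\langle g,u\rangle}\,\langle u,w\rangle .$$

By (6), $D_N^*\pi_0(D_Nu;D_Ng)$ converges weakly to $\frac12g-\frac12\overline{\langle g,u\rangle}u$. The same holds along convergent sequences of pairs $(u,g)$. Applying the compact operator $E_RP$ makes the convergence strong and uniform. ∎

**3.3. Chirped plates.** At every sufficiently high frequency, two of the chirped images supply dominant references that are nearly perpendicular.

**Lemma 3.5** (references in quadrature). *Let $\epsilon,\eta>0$. There is $R$ such that the following holds for all $u\in\mathbb U$ and $|\xi|>R$. Put $a_j=\mathcal F_ju(\xi)$. Let $m=2$ if $|\xi_1|\ge|\xi_2|$, and $m=4$ otherwise. Then $a_ma_{m+1}\neq0$ and*

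$$|a_1|\le\eta\min\{|a_m|,|a_{m+1}|\},\qquad |\operatorname{Re}(a_m\bar a_{m+1})|\le\eta|a_m||a_{m+1}|. \tag{11}$$

*Proof.* For integers $n\ge1$ and $l$, put

$$\Gamma_{n,l}(x)=\big(\chi(|x|)Y(x/|x|)|x|\big)^ne^{-il|x|^{-\beta}}.$$

Let $\xi^\circ=\xi/|\xi|$, $r=(\beta/|\xi|)^{1/(1+\beta)}$, and $\tau=r^{-\beta}$. In the integral defining $\hat\Gamma_{n,l}(\xi)$, the substitution $x=ry$ produces a factor $r^{n+2}$ and the phase

$$-\tau\big(l|y|^{-\beta}+\beta\,y\cdot\xi^\circ\big).$$

For $l\ne0$ this phase has exactly one critical point, which is nondegenerate. For $l=1$ the critical point is $y=\xi^\circ$. There the expression in parentheses has value $1+\beta$ and Hessian eigenvalues $\beta(1+\beta)$ and $-\beta$.

Away from the critical point, decompose smoothly into annuli $|y|\asymp2^j$ and rescale each to unit size. The gradient of the phase is then comparable to $\tau\max\{2^j,2^{-j\beta}\}$, and the higher derivatives have bounds of the same order. The amplitude and its derivatives are $O(2^{j(n+2)})$. Repeated integration by parts shows that these pieces sum to $O(\tau^{-K})$ for every $K$. Stationary phase [22, Chapter VIII] now gives, uniformly in $\xi^\circ$, the bound $\hat\Gamma_{n,l}=O(r^{n+2+\beta})$ and the asymptotic formula

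$$\hat\Gamma(\xi)=c_\beta|\xi|^{-p}\big(Y(\xi^\circ)e^{-i(1+\beta)\tau}+o(1)\big),\qquad c_\beta>0. \tag{12}$$

In particular $\hat\Gamma_{n,l}=o(|\xi|^{-p})$ for $n\ge2$ and $l\ne0$. This also holds for $n\geq2$ and $l=0$, since $\Gamma_{n,0}$ has bounded second derivatives and $p<2$.

Put $q_j=\mu_j-1$, and expand it in powers of $\theta_j$. Up to an exchange of coordinates, $\theta_j^n$ is a linear combination of the $\Gamma_{n,l}$. The remainder of order $n$ has derivatives up to order two of size $O(|x|^{n-2-2\beta})$. For $n>2+2\beta$ it is therefore a compactly supported $C^2$ function. Consequently

$$\hat q_j(\xi)=i\epsilon\hat\theta_j(\xi)+o(|\xi|^{-p}),\qquad j=2,\dots,5, \tag{13}$$

where

$$\hat\theta_2(\xi)=\tfrac12\big(\hat\Gamma(\xi)+\overline{\hat\Gamma(-\xi)}\big),\qquad \hat\theta_3(\xi)=\tfrac1{2i}\big(\hat\Gamma(\xi)-\overline{\hat\Gamma(-\xi)}\big). \tag{14}$$

Let $f$ be as in the definition of $\mathbb U$. Since $q_j$ is supported in the unit disc,

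$$\mathcal F_ju(\xi)-\hat u(\xi)-f(0)\hat q_j(\xi)=\frac1{2\pi}\int\big(\hat q_j(\xi-\xi')-\hat q_j(\xi)\big)\hat f(\xi')\,d\xi' .$$

Fix $K\geq1$ and split the integral into three regions.

- The region $|\xi'|\le K$ contributes $o(|\xi|^{-p})$, by (12)–(14) and because $\nabla_\xi\tau\to0$.
- The region $K<|\xi'|\le|\xi|/2$ contributes $O(K^{1-s}|\xi|^{-p})$, since $\int_{|\xi'|>K}|\hat f|=O(K^{1-s})$.
- The region $|\xi'|>|\xi|/2$ contributes $O(|\xi|^{-s})+O(|\xi|^{1-s-p})$, by the Cauchy–Schwarz inequality.

These bounds are uniform on $\mathbb U$. Since $K$ is arbitrary and $\hat u=O(|\xi|^{-s})$, we obtain

$$a_1=o(|\xi|^{-p}),\qquad a_j=i\epsilon f(0)\hat\theta_j(\xi)+o(|\xi|^{-p}),\quad j=2,\dots,5 .$$

If $|\xi_1|\ge|\xi_2|$, one of $Y(\xi^\circ)$, $Y(-\xi^\circ)$ equals $1$ and the other equals $0$. By (12) and (14), $|\hat\theta_2|\sim\frac12c_\beta|\xi|^{-p}$ and $\hat\theta_3=(\pm i+o(1))\hat\theta_2$. As $|f(0)|\ge1/\Lambda$, this proves (11). The other case is symmetric. ∎

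**Proposition 3.6** (removal of high-frequency errors). *Let $0<\epsilon\le\eta\le1$, and let $R$ be as in Lemma 3.5. If $u\in\mathbb U$, $\|h\|\le t$, and $\sigma\le\eta t$, then $h'=V(u+h)-u$ satisfies*

$$\|E_Rh'\|\le32\|E_Rh\|+C\eta t,\qquad\|(I-E_R)h'\|\le C\eta t .$$

*Proof.* Put $h_0=h$ and $u+h_j=\tilde\Pi_j(u+h_{j-1})$. By (2), $\|h_j\|\le Ct$ for $j\le5$. Since $\|\mathcal F_j-\mathcal F\|\le\eta$, we can write

$$\hat h_j=\pi(a_j;\hat h_{j-1}+e_j)+e_j',$$

where $e=\sum_{j}(|e_j|+|e_j'|)$ satisfies $\|e\|\le C\eta t$. Put $X=\min\{|\hat h|,|a_1|\}$. Induction with (2) gives the pointwise bound

$$|\hat h_j|\le2^j(X+e),\qquad j=1,\dots,5 .$$

This proves the first assertion.

Now let $|\xi|>R$, with $m$ as in Lemma 3.5. If $e\ge X$ at $\xi$, then $|\hat h_5|\le64e$. Otherwise, for $j=m,m+1$,

$$|\hat h_{j-1}+e_j|\le64X\le64\eta|a_j| .$$

By (3), $\hat h_{m+1}$ then differs from $\pi_0(a_{m+1};\pi_0(a_m;\hat h_{m-1}))$ by at most $C(\eta X+e)$. By (11), the product of these two orthogonal projections has norm at most $\eta$. Applying (2) to any remaining steps, we find in both cases that $|\hat h_5|\le C(\eta|\hat h|+e)$. Taking the norm over $|\xi|>R$ finishes the proof. ∎

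**3.4. Application to wavefront reconstruction: Local convergence.**

**Proposition 3.7** (a basin of absolute radius). *There are absolute constants $\eta,\rho>0$ such that Theorem 3.1*(i) *holds for all $L\ge\Lambda$, all $0<\epsilon\le\eta$, and sufficiently fine diffusers.*

*Proof.* Let $\eta$ be small; its value is fixed below. Choose $R$ as in Lemma 3.5, and so large that $\|E_Ru\|\ge1/2$ on $\mathbb U$. Define the seminorm

$$\ell(z)=\min_{\gamma\in\mathbb C}\|E_R(z-\gamma u)\|\le d(z).$$

We claim that if $d(z)\le t\le\eta$ and $\sigma\le\eta t$, then

$$\ell(Tz)\le\tfrac12\ell(z)+C\sqrt\eta\,t,\qquad d(Tz)\le C_1\ell(z)+C\eta t,\qquad C_1:=32\cdot3^6. \tag{15}$$

Let $\gamma$ and $\lambda$ attain the minima defining $\ell(z)$ and $d(z)$. The vector $(\gamma-\lambda)E_Ru$ is an orthogonal projection of $E_R(z-\lambda u)$, so $|\gamma-\lambda|\le2t$. Replacing $u$ by $(\operatorname{sgn}\gamma)u$, we may assume that $\gamma>0$. Then

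$$z/\gamma=u+h,\qquad\|h\|\le4t,\qquad\|E_Rh\|\le\ell(z)+C\eta t .$$

The projection $\tilde\Pi_1$ is unaffected by positive scaling of its argument. Hence Proposition 3.6 applies to $Vz=u+h'$. It shows that $h_5:=PVz-u=PE_Rh'+P(I-E_R)h'$ satisfies

$$\|h_5\|\le32\,\ell(z)+C\eta t. \tag{16}$$

For $m\ge6$ define $u+h_m=S_m(u+h_{m-1})$. We show by induction, for $5\le m\le M$, that

$$h_m=t(g_m+e_m),\qquad g_m\in\mathbb K_m,\qquad\|g_m\|\le C,\qquad\|e_m\|\le C\eta, \tag{17}$$

where $\mathbb K_m$ is precompact and depends only on $L$, $R$, and $\mu_6,\dots,\mu_m$. For $m=5$ this follows from the compactness of $PE_R$. For $m\geq6$, up to a noise term of norm at most $2\sigma$, we have $h_m=P\mathcal F_m^*y$ with

$$y=(1-\alpha)\mathcal F_mh_{m-1}+\alpha\,\pi(\mathcal F_mu;\mathcal F_mh_{m-1}).$$

By (2),

$$|y|\le3|\mathcal F_mh_{m-1}|\le3t|\mathcal F_mg_{m-1}|+3t|\mathcal F_me_{m-1}| .$$

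Split $y$ into two functions dominated by the two terms on the right. Lemma 2.1(i) then gives (17). We also obtain $\|h_m\|\le3\|h_{m-1}\|+2\sigma$. With (16), this proves the second inequality in (15).

Choose the diffusers successively so that Corollary 3.4 applies to $\mu_m$ and $\mathbb K_{m-1}$. The constants in (17) are accommodated by rescaling $\mathbb K_{m-1}$, $t$, and $\eta$ by an absolute factor. Since $Ph_{m-1}=h_{m-1}$, $Pu=u$, and $\ell$ vanishes on $\mathbb Cu$, the corollary yields

$$\ell(h_m)\le(1-\alpha/2)\,\ell(h_{m-1})+C\sqrt\eta\,t .$$

In both schemes $32(1-\alpha/2)^k\le1/2$. Together with (16), this proves the first inequality in (15).

Put $\mathcal V(z)=\ell(z)+d(z)/(4C_1)$, which is comparable to $d(z)$ with absolute constants. Apply (15) with $t=d(z)+\sigma/\eta$. As long as $t\le\eta$,

$$\mathcal V(Tz)\le\tfrac34\ell(z)+C\sqrt\eta\,\big(d(z)+\sigma/\eta\big).$$

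Now fix $\eta$ so small that $C\sqrt\eta\le3/(16C_1)$. Then $\mathcal V(Tz)\le\frac34\mathcal V(z)+C\sigma$. If $d(z_0)$ and $\sigma$ are at most a sufficiently small absolute constant $\rho$, induction shows that $t\le\eta$ at every iteration and that $\mathcal V(z_n)\le(3/4)^n\mathcal V(z_0)+C\sigma$. ∎

**3.5. Synchronization of phases.** By (10), the limiting effect of a diffuser is to add a multiple of $u$ to a multiple of the iterate. Projection onto $\mathbb Q_1$ then retains only the Fourier phase. This leads to the following recursion.

**Lemma 3.8** (synchronization). *Let $\omega_0$ be a unimodular function on a probability space with measure $\nu$. Suppose that $\omega_0$ has an atomless law and nonzero mean. Define*

$$c_n\lambda_n=\int\omega_n\,d\nu,\qquad\omega_{n+1}=\operatorname{sgn}(\omega_n+r_n\lambda_n), \tag{18}$$

*where $c_n\ge0$, $|\lambda_n|=1$, and the real numbers $r_n\ge\pi c_n/8$ are arbitrary. Then every $\omega_n$ has an atomless law, and $c_n$ increases to $1$.*

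*Proof.* A ray meets a circle in at most two points. Hence the laws remain atomless, and $\omega_n+r_n\lambda_n\neq0$ a.e. Write $\omega_n=\lambda_ne^{i\vartheta_n}$ and $\omega_{n+1}=\lambda_ne^{i\vartheta_n'}$, with angles in $(-\pi,\pi]$. Then $\vartheta_n'$ lies between $0$ and $\vartheta_n$. Therefore

$$\Delta_n:=\cos\vartheta_n'-\cos\vartheta_n\ge0,\qquad c_{n+1}\ge c_n+\int\Delta_n\,d\nu .$$

It follows that $r_n\ge r_*:=\pi c_0/8$ and that $\sum_n\Delta_n<\infty$ a.e. In particular $\vartheta_n-\vartheta_n'\to0$ a.e.

The angle between $e^{i\vartheta}$ and $e^{i\vartheta}+r$ is nondecreasing in $r$. For $r=r_*<1$ it is continuous in $\vartheta$ and vanishes only when $\sin\vartheta=0$. Thus $\sin\vartheta_n\to0$ a.e. Moreover $\omega_{n+1}-\omega_n\to0$ a.e., so dominated convergence and $c_n\ge c_0$ give $\lambda_{n+1}-\lambda_n\to0$. The increments of $e^{i\vartheta_n}$ therefore tend to zero. Hence, a.e., $e^{i\vartheta_n}$ converges either to $1$ or to $-1$.

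Suppose that the limit is $-1$ on a set of positive measure. On that set $\cos\vartheta_n'\to-1$ as well. Since $r_n\ge1$ forces $\cos\vartheta_n'\ge0$, we have $r_n<1$ for all $n\ge n_0$, say. For $r<1$, the map $e^{i\vartheta}\mapsto\operatorname{sgn}(e^{i\vartheta}+r)$ is a diffeomorphism of the circle with angular derivative

$$\frac{1+r\cos\vartheta}{1+2r\cos\vartheta+r^2}.$$

This derivative is at least $1$ on the arc $\cos\vartheta\le-r$, which is exactly the preimage of the closed left half circle.

Choose two points of the set at which $\omega_{n_0}$ takes different values. Their values stay distinct, and for all large $n$ both lie in that arc. Their angular distance is thus positive and eventually nondecreasing. It also tends to zero, which is a contradiction. Hence $c_n=\int\cos\vartheta_n\,d\nu\to1$. ∎

**3.6. Application to wavefront reconstruction: Distant starting points.** The next result uses no regularity of $u$.

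**Proposition 3.9** (entry into the basin). *Let $\mathbb S$ be a compact set of admissible pairs $(u,z_0)$, with every $u$ supported in $\{|x|\le\Lambda\}$. Let $\alpha=1$ and $k\ge1$, or let $(\alpha,k)=(2,1)$. For every $\delta>0$ there is an integer $j\ge\Lambda$ with the following property. If $L\ge j$, $0\le\epsilon\le1/j$, and the diffusers are sufficiently fine, then there is $\sigma_0>0$ such that every orbit of (4) with $(u,z_0)\in\mathbb S$ and $\sigma\le\sigma_0$ satisfies $d(z_n)\le\delta$ for some $n\le j$.*

*Proof.* Suppose not. For each $j$ there are then $L_j\ge j$ and $\epsilon_j\le1/j$ for which the conclusion fails. In this failure $N_1,\dots,N_k$ can be taken successively as large as we wish, and then $\sigma$ as small as we wish. We specify these choices first.

Every input of $S_m$ lies in $L^2(W)$, within distance $\sigma$ of $P\mathbb Q_{m-1}$. By Lemma 2.1(i), the pairs $(u,y)$ with $u$ occurring in $\mathbb S$ and $y\in P\mathbb Q_{m-1}$ have compact closure. This closure does not depend on $\mu_m,\dots,\mu_M$. By Corollary 3.3(ii), we can choose the diffusers successively so that

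$$\|E_jP(\Pi_my-G(y))\|<1/j \tag{19}$$

on the part of the closure where $\|y\|\ge1/j$. By Lemma 2.1(ii) and (iii), the left side is continuous in $(u,y)$ for $y\in L^2(W)\setminus\{0\}$. We can therefore choose $\sigma_j\le1/j$ so small that (19) holds for every input of norm at least $2/j$.

Now choose $(u^j,z_0^j)\in\mathbb S$ and an orbit with $d(z_n^j)>\delta$ for all $n\le j$. Passing to a subsequence, assume that $(u^j,z_0^j)\to(u,z_0)\in\mathbb S$. We suppress the dependence of the operators and of $d$ on $j$. Write $y^j\rightsquigarrow y$ if $y^j$ is bounded and $E_R(y^j-y)\to0$ for every $R$. This implies weak convergence.

Within $V$, each of $\tilde\Pi_2,\dots,\tilde\Pi_5$ moves its argument by at most $C(\epsilon_j+\sigma_j)$. Lemma 2.1(iii) therefore shows that

$$y^j\rightsquigarrow y\ \text{ and }\ \hat y\ne0\text{ a.e.}\quad\Longrightarrow\quad Vy^j\to\mathcal F^*(|\hat u|\operatorname{sgn}\hat y)\ \text{ in norm}. \tag{20}$$

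Put $d\nu=|\hat u|^2d\xi$ and $\omega_0=\operatorname{sgn}(\hat z_0/\hat u)$. By Lemma 2.2, $\omega_0$ satisfies the hypotheses of Lemma 3.8. We claim that, along a diagonal subsequence,

$$Vz_n^j\to v_n:=\mathcal F^*(\omega_n\hat u)\quad\text{for every }n, \tag{21}$$

where $\omega_n$ obeys (18) for some $r_n\ge\pi c_n/8$. For $n=0$ this is (20).

Assume (21) for $n$. Then $\langle v_n,u\rangle=c_n\lambda_n$. Here $c_n\geq c_0>0$, and $c_n<1$ because the law of $\omega_n$ is atomless. Since $L_j\to\infty$, the inputs $PVz_n^j$ of $S_6$ converge in norm to $v_n$.

More generally, suppose that the inputs of $S_m$ satisfy $y^j\rightsquigarrow av_n+b\lambda_nu$ with $a>0$ and $b\ge0$. Then $\langle y^j,u^j\rangle\to(ac_n+b)\lambda_n\ne0$. Along a subsequence, $\|y^j\|\to r>0$. Put $c=(ac_n+b)/r$. Since $PG(y^j)=G(y^j)$, (10) and (19) give

$$S_my^j\rightsquigarrow\Big(1-\alpha+\frac{\alpha A(c)}r\Big)(av_n+b\lambda_nu)+\alpha B(c)\lambda_nu .$$

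For $m=6$ we have $(a,b,r,c)=(1,0,1,c_n)$. By (9), the first factor lies in $(0,1]$, and the new ratio $b/a$ is at least $\pi c_n/8$. Further steps occur only when $\alpha=1$. They keep $a$ positive and do not decrease $b/a$. Hence

$$z_{n+1}^j\rightsquigarrow a\,(v_n+r_n\lambda_nu),\qquad a>0,\quad r_n\ge\pi c_n/8 .$$

The Fourier transform of this limit is $a\hat u\,(\omega_n+r_n\lambda_n)$, which is nonzero a.e. Thus (20) gives (21) for $n+1$.

By Lemma 3.8, $\|v_n-\lambda_nu\|^2=2-2c_n\to0$. By (2),

$$\limsup_{j}d(z_{n+1}^j)\le3^k\sqrt{2-2c_n}.$$

For a fixed large $n$ the right side is smaller than $\delta$. This contradicts the choice of the orbits. ∎

*Proof of Theorem 3.1.* Part (i) is Proposition 3.7. For (ii), apply Proposition 3.9 with $\delta=\rho$, and reduce $\sigma_0$ so that $\sigma_0\le\rho$. Each orbit enters the ball $d\le\rho$ within a fixed number of iterations and is uniformly bounded until then. Part (i) applies from that time on.

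If $\sigma=0$, then by (2) each step of (4) at most triples the distance to any point $\lambda u$ with $|\lambda|=1$. Hence $\|z_{n+1}-z_n\|\le Cd(z_n)$, which gives convergence in norm at the stated rate.

For (iii), let $z\in L^2(W)$ and $\sigma=\max_m\||\mathcal F_mz|-\psi_m\|$. If $\sigma>\rho/16$, then $d(z)\le\|z\|+1\le2+\sigma\le C\sigma$.

Suppose that $\sigma\le\rho/16$, and put $y=P\Pi_1z$. Then $\|y-z\|\le\sigma$. By Lemma 2.1(i), $(u,y)$ lies in a compact set that does not depend on the diffusers. For large $N_1$, Corollary 3.3(i) and (9) give

$$4\sigma^2\ge\big\||\mathcal F_6y|-\psi_6\big\|^2\ge(\|y\|-1)^2+2\|y\|(1-\varphi(c))-\frac{\rho^2}{20}\ge\frac{d(y)^2}5-\frac{\rho^2}{20}.$$

It follows that $d(z)\le d(y)+\sigma\le\rho$. Now regard $\tilde\psi_m=|\mathcal F_mz|$ as data with noise level $\sigma$. For these data $z$ is a fixed point of $T$. Letting $n\to\infty$ in (i) gives $d(z)\le C\sigma$. ∎

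## 4. Concluding remarks.

We close with two results that separate the roles of the hypotheses. First, the chirped plates and the regularity of $u$ are not needed to come close to the solution. The plain image and one diffused image suffice for that.

**Theorem 4.1** (approximate recovery from two images). *For almost every screen the following holds. Let $u\in\mathcal H$ be any compactly supported unit vector, let $(u,z_0)$ be admissible, and let $\delta>0$. There is $n_0$ such that, for sufficiently large $L$ and then sufficiently large $N_1$, the iteration $z_{n+1}=P\Pi_6P\Pi_1z_n$ satisfies $d(z_n)\le\delta$ for all $n\ge n_0$.*

*Proof.* This is (4) with $\epsilon=\sigma=0$ and $\alpha=k=1$. Put $v_n=\Pi_1z_n$ and

$$\Psi(v)=\langle|\mathcal F_6Pv|,\psi_6\rangle=\max_{w\in\mathbb Q_6}\operatorname{Re}\langle Pv,w\rangle .$$

Since $v_{n+1}$ maximizes $\operatorname{Re}\langle\cdot,z_{n+1}\rangle$ on $\mathbb Q_1$,

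$$\Psi(v_{n+1})\ge\operatorname{Re}\langle v_{n+1},z_{n+1}\rangle\ge\operatorname{Re}\langle v_n,z_{n+1}\rangle=\Psi(v_n).$$

Apply Proposition 3.9 with $\delta'=\delta^2/120$. At some time $n\le j$ we have $d(v_n)\le2\delta'$. Hence $\Psi(v_n)\ge1-2\delta'$ for all $n\ge j$.

The function $r\mapsto r\varphi(c/r)$ is increasing, because $A>0$. For large $N_1$, Corollary 3.3(i) therefore gives $\Psi(v)\le\varphi(|\langle v,u\rangle|)+\delta'$ on $\mathbb Q_1$. By (9), $d(v_n)^2\le30\delta'$ for $n\geq j$. Thus $d(z_{n+1})\le2d(v_n)\le\delta$. ∎

Second, linear convergence requires both a rough plate and some regularity of the wavefront. Let $\mu_1,\dots,\mu_M$ now be arbitrary plates, and drop the normalization of $u$. Call $u\in L^2(W)$ *stable* if, for some $K$,

$$d(z)\le K\,r(z),\qquad r(z):=\max_m\big\||\mathcal F_mz|-|\mathcal F_mu|\big\|,$$

for all $z\in L^2(W)$ near $u$. Part (iii) below adapts the instability arguments of [1, 2, 6] to the Sobolev scale.

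**Theorem 4.2** (obstructions to linear convergence).

(i) *Consider an algorithm with exact data and a bounded number of steps per iteration. Suppose that each step is $P$ or a convex combination of maps $(1-\alpha)I+\alpha\Pi_m$ with $0\le\alpha\le2$. If $d(z_n)\le Kq^nd(z_0)$ for all $z_0\in L^2(W)$ near $u$, with fixed $K$ and $q<1$, then $u$ is stable.*

(ii) *If all plates are $C^\infty$, and $u\notin C^\infty(\mathbb R^2)$ is supported in the interior of $W$, then $u$ is not stable.*

(iii) *For arbitrary plates and $0\le s\le1$, the stable wavefronts form a meager subset of the closure of $C_c^\infty(\operatorname{int}W)$ in $H^s$. This remains true if $|u|$ is added to the data.*

*Proof.* (i) Consider the largest of the distances from the current point to $L^2(W),\mathbb Q_1,\dots,\mathbb Q_M$. A step moves the point by at most twice this quantity, and so at most triples it. Choose $n$ with $Kq^n\le1/2$, and let $n'$ bound the number of steps in $n$ iterations. Then $d(z_0)\le\frac12d(z_0)+3^{n'}r(z_0)$.

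(ii) Put $\tau(R)=\|(I-E_R)u\|$. Since $u$ is not smooth, the sequence $4^{jn}\tau(4^j)$ is unbounded for some $n$. Take the indices $j$ at which it attains a new maximum, and set $R=4^j/2$. This gives a sequence $R\to\infty$ along which

$$\tau(R/2)\le4^n\tau(2R),\qquad\tau(2R)\ge(2R)^{-n}. \tag{22}$$

Let $K_R$ be the Fourier multiplier $\kappa(\xi/R)$, where $\kappa$ is smooth, $0\le\kappa\le1$, $\kappa=1$ for $|\xi|\le1$, and $\kappa=0$ for $|\xi|\ge2$. Choose a real $\chi_0\in C_c^\infty(\operatorname{int}W)$ equal to $1$ near $\operatorname{supp}u$, and put $h=i\chi_0(I-K_R)u$.

The norm of $(1-\chi_0)K_Ru$ is $O(R^{-\infty})$, that is, smaller than every power of $1/R$. By (22), $\|h\|\ge\tau(2R)/2$ for large $R$. Also $|\langle h,u\rangle|\le\tau(R)^2=o(\|h\|)$. Hence $d(u+th)\ge t\|h\|/2$ for $t>0$. On the other hand,

$$\mathcal F_mh=i\big(1-\kappa(\xi/R)\big)\mathcal F_mu+i\mathcal F[K_R,\chi_0\mu_m]u .$$

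The commutator acts on $\hat u(\xi')$ through the kernel

$$(2\pi)^{-1}\big(\kappa(\xi/R)-\kappa(\xi'/R)\big)\,\widehat{\chi_0\mu_m}(\xi-\xi').$$

Splitting at $|\xi'|=R/2$ and using Young's inequality, we bound the norm of the commutator term by $O(\tau(R/2)/R)+O(R^{-\infty})=o(\|h\|)$. The first term of $\mathcal F_mh$ is pointwise perpendicular to $\mathcal F_mu$. Therefore

$$r(u+th)\le t\,o(\|h\|)+t^2\|u\|/2 .$$

Letting $t\to0$ and then $R\to\infty$ shows that $u$ is not stable.

(iii) Let $\mathbb O_n$ be the set of $u$ for which some $z\in L^2(W)$ satisfies $n\,r(z)<d(z)<1/n$. These sets are open, and no point of their intersection is stable. It suffices to show that each is dense.

Fix $0\ne w\in C_c^\infty(\operatorname{int}W)$ and $\delta>0$. For $j\in\mathbb Z^2\setminus\{0\}$ put $t=\delta/|j|$ and

$$u=w\,(1+it\cos(j\cdot x)),\qquad z=w\,(1-it\cos(j\cdot x)).$$

Then $|z|=|u|$, and $\|u-w\|_{H^1}=O(\delta)$ uniformly in $j$. As $|j|\to\infty$, the function $w\cos(j\cdot x)$ tends weakly to zero and its norm tends to $\|w\|/\sqrt2$. Hence $t\|w\|\le d(z)\le2t\|w\|$ for large $|j|$.

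Let $B_j$ be the union of the discs of radius $R$ about $\pm j$. The inequality $\big||a+b|-|a-b|\big|\le2\min\{|a|,|b|\}$ gives

$$r(z)\le2\max_m\Big(\|\mathcal F_mw\|_{L^2(B_j)}+t\,\|\mathcal F_mw\|_{L^2(|\xi|>R)}\Big).$$

Fix $R$ so that the second term in parentheses is at most $t\|w\|/(8n)$. We have $\sum_{j,m}\|\mathcal F_mw\|^2_{L^2(B_j)}<\infty$, whereas $\sum_j|j|^{-2}=\infty$. Hence the first term obeys the same bound for some arbitrarily large $|j|$. For these $j$ we have $u\in\mathbb O_n$. ∎

Thus $s=1$ is the exact Sobolev threshold for Theorem 3.1. Likewise, no finite set of defocused images can replace the rough plates for a hard-edged wavefront, when the only other information is a loose support constraint.

Three limitations remain. The compactness arguments give no explicit values for $L$, $\epsilon$, or the grain of the diffusers. Convergence from distant points is proved for plates chosen after a compact set of admissible pairs, and we do not claim that one set of plates serves all such pairs. Finally, Theorem 4.2(ii) does not cover algorithms that also impose the pupil amplitude $|u|$.
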